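\documentclass[reqno,11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\m}[1]{\mathbf{#1}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{cor}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{obs}[theorem]{Remark}

\begin{document}

\title[An Elementary Proof of the Tucci--Vega Formula]
{A Note on Gaussian Trace Averages:\\ An Elementary Proof of the Tucci--Vega Formula}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $\m H$ be an $n\times n$ matrix of independent standard complex Gaussians, and let $\m A$ be positive definite with distinct eigenvalues. Tucci and Vega expressed $\E[\Tr f(\m H^*\m A\m H)]$ as a sum of $n$ ratios of determinants, for continuous $f$ that are square integrable against $e^{-\alpha t}$ on $(0,\infty)$ for all $\alpha>0$. We give a short, self-contained proof that covers all these functions. It uses no Schur polynomials, no Harish-Chandra--Itzykson--Zuber integral and no joint eigenvalue density. In their place is a computation with a $2\times2$ matrix, which shows that a certain normalized tail probability is affine in each eigenvalue of $\m A$.
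\end{abstract}

\maketitle

\section{Introduction}

\noindent Many performance measures in wireless communications are averages over a random matrix ensemble. A standard example is the MIMO channel with $n$ antennas at each end,
$$
\m y=\m A^{1/2}\m H\m u+\m n.
$$
Here the input $\m u$, the noise $\m n$ and the $n\times n$ matrix $\m H$ have independent standard complex Gaussian entries. The positive definite matrix $\m A$ accounts for the signal power and the correlation between the receiving antennas. If the receiver knows $\m H$, the ergodic mutual information and the minimum mean square error (MMSE) are both of the form
\begin{equation}\label{avg}
\E\big[\Tr f(\m H^*\m A\m H)\big],
\end{equation}
with $f(x)=\log(1+x)$ and $f(x)=(1+x)^{-1}$ respectively. As usual, $\Tr f(\m W)$ is the sum of the values of $f$ at the eigenvalues of $\m W$.

\vspace{0.1cm}
\noindent Tucci and Vega \cite[Theorem 3.2]{TV} gave a determinantal formula for \eqref{avg} when the eigenvalues of $\m A$ are distinct and $f$ is continuous and square integrable against every weight $e^{-\alpha t}$, $\alpha>0$. They expand traces of powers in Schur polynomials, average these by a theorem from Macdonald's book \cite{Mac}, evaluate the resulting hook products and dimensions, and finally approximate $f$ by polynomials.

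\vspace{0.1cm}
\noindent To compute \eqref{avg} for all $f$ is to compute the mean eigenvalue density of a correlated Wishart matrix, which was found by Alfano, Tulino, Lozano and Verd\'u \cite{ATLV}. The usual route to such results starts from the joint density of the eigenvalues, as in \cite{CWZ}, and integrates it by Andr\'eief's identity. This is quick once the joint density is granted, but that density rests on the Wishart law, the Jacobian of the spectral decomposition and the Harish-Chandra--Itzykson--Zuber integral. The group integral can be avoided by adding one Gaussian vector at a time; see Forrester and Rains \cite{FR} and Kuijlaars \cite[Section 5]{Kui}. One then needs the joint law of all the eigenvalues after a rank one perturbation, and a determinant to encode their interlacing. There are also derivations by character expansions \cite{SM} and by supersymmetry \cite{RKG}.

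\vspace{0.1cm}
\noindent The proof in this note needs none of these tools. By scaling and uniqueness of the Stieltjes transform, the MMSE case of the formula implies all the others. The MMSE is the mean of the scalar
$$
Q=\m h^*(\m I_n+\m H^*\m A\m H)^{-1}\m h,
$$
where $\m h$ is one more Gaussian vector. Our main observation is that $\det(\m I_n+r\m A)\,\PP(Q>r)$ is affine in each eigenvalue of $\m A$. It is therefore enough to know $\PP(Q>r)$ when each eigenvalue is $0$ or $\infty$, and there $Q$ is the squared distance from a Gaussian vector to a subspace.

\vspace{0.1cm}
\noindent The law of $Q$ is not new. It is the formula of Gao, Smith and Clark \cite{GSC} for the signal to interference and noise ratio of an MMSE receiver, which has its roots in Khatri's theory of matrix quadratic forms \cite{Kha}. We prove it here instead of quoting it. The use of rank one updates together with the Stieltjes transform goes back to Marchenko and Pastur \cite{MP}. What is new, to our knowledge, is the affineness argument and the proof of the Tucci--Vega formula that it gives.

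\vspace{0.1cm}
\noindent Section \ref{sec_prelim} contains the $2\times2$ computation and an identity for Vandermonde determinants. In Section \ref{sec_main} we find the law of $Q$, deduce the formula (Theorem \ref{main}), and return to the MMSE.

\section{Rank One and Vandermonde Preliminaries}\label{sec_prelim}

\noindent A random vector or matrix is \emph{standard Gaussian} if its entries are independent with density $\pi^{-1}e^{-|z|^2}$ on $\C$. Its law is unchanged by multiplication by a unitary matrix, and the squared moduli $\xi_1,\xi_2,\ldots$ of its entries are independent exponential variables of mean one. We recall that
\begin{equation}\label{gamma}
\PP(\xi_1+\cdots+\xi_m>r)=e^{-r}\sum_{j=0}^{m-1}\frac{r^j}{j!}\qquad(r>0,\ m\geq0),
\end{equation}
and that $\xi_1/(\xi_1+\xi_2)$ is uniform on $[0,1]$. The second fact says that $|\m e^*\m v|^2$ is uniform on $[0,1]$ when $\m e$ is a fixed unit vector and $\m v$ is a uniformly distributed unit vector in $\C^2$.

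\begin{lemma}\label{affine}
Let $\m M$ be an $n\times n$ positive definite matrix, let $\m g,\m h\in\C^n$ be independent standard Gaussian vectors, and let $r>0$. Then
$$
(1+rd)\,\PP\big(\m h^*(\m M+d\,\m g\m g^*)^{-1}\m h>r\big)
$$
is an affine function of $d\in[0,\infty)$.
\end{lemma}

\begin{proof}
Let $\m X$ be the $n\times2$ matrix with columns $\m h,\m g$, and let $0\leq a\leq b$ be the eigenvalues of the $2\times2$ matrix $\m G=\m X^*\m M^{-1}\m X$. By the formula for the inverse of a rank one update,
\begin{equation}\label{update}
\m h^*(\m M+d\,\m g\m g^*)^{-1}\m h
=G_{11}-\frac{d\,|G_{12}|^2}{1+dG_{22}}
=\frac{G_{11}+dab}{1+dG_{22}}.
\end{equation}
We may replace $\m X$ by $\m X\m V$, where $\m V$ is an independent uniformly distributed $2\times2$ unitary matrix. This replaces $\m G$ by $\m V^*\m G\m V$. Taking $\m v$ above to be the first column of $\m V$ and $\m e$ an eigenvector for $b$, we may thus assume that
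$$
G_{11}=ub+(1-u)a,\qquad G_{22}=ua+(1-u)b,
$$
with $u$ uniform on $[0,1]$ and independent of $(a,b)$. Then \eqref{update} exceeds $r$ exactly when
$$
u\,(b-r)(1+da)>(1-u)\,(r-a)(1+db).
$$
The coefficients of $u$ and $1-u$ in this inequality add up to $(b-a)(1+rd)$. Its probability given $(a,b)$, multiplied by $1+rd$, is therefore
$$
\begin{cases}
1+rd&\text{if } r<a,\\
(1+da)(b-r)/(b-a)&\text{if } a\leq r<b,\\
0&\text{if } b\leq r.
\end{cases}
$$
Each expression is affine in $d$ with bounded coefficients, and the three cases do not depend on $d$. It remains to average over $(a,b)$.
\end{proof}

\noindent Let $\m D=\mathrm{diag}(d_1,\ldots,d_n)$ with $d_i\geq0$. Write $e_0=1,e_1,\ldots,e_n$ for the elementary symmetric polynomials in the $d_i$, and for $r>0$ put
\begin{equation}\label{weights}
w_l(r)=\frac{r^le_l}{\prod_{i=1}^n(1+rd_i)},\qquad l=0,\ldots,n.
\end{equation}
These weights are nonnegative and add up to one. Let $\Delta(\m D)$ be the Vandermonde matrix whose row $k+1$ is $\{d_i^{\,n-1-k}\}_{i=1}^n$, for $k=0,\ldots,n-1$.

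\begin{lemma}\label{vander}
Suppose that the $d_i$ are distinct, $r>0$ and $0\leq k\leq n-1$. Let $\m R_k(r)$ be obtained from $\Delta(\m D)$ by dividing the $i$-th entry of row $k+1$ by $1+rd_i$, for each $i$. Then
$$
\frac{\det\m R_k(r)}{\det\Delta(\m D)}=w_0(r)+\cdots+w_k(r).
$$
\end{lemma}

\begin{proof}
Put $j=n-1-k$, $z=-1/r$ and $\chi(x)=\prod_i(x-d_i)=\sum_mc_mx^m$. Since $c_{n-l}=(-1)^le_l$, we have $w_l(r)=c_{n-l}z^{n-l}/\chi(z)$. The numerator of
$$
p(x)=\frac{x^j-z^j\chi(x)/\chi(z)}{1+rx}
$$
vanishes at $z$, so $p$ is a polynomial of degree at most $n-1$. The modified row is $\{p(d_i)\}_{i=1}^n$, a linear combination of the rows of $\Delta(\m D)$. Hence the ratio of determinants is the coefficient of $x^j$ in $p$. Expanding $(1+rx)^{-1}=\sum_{m\geq0}(x/z)^m$, we find that this coefficient is
\[
1-\sum_{m\leq j}\frac{c_mz^m}{\chi(z)}=\sum_{m>j}\frac{c_mz^m}{\chi(z)}=\sum_{l\leq k}w_l(r).\qedhere
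\]
\end{proof}

\section{Averages over the Gaussian Ensemble}\label{sec_main}

\noindent Let $\m H$ be an $n\times n$ standard Gaussian matrix with rows $\m h_1^*,\ldots,\m h_n^*$, and let $\m A$ be positive semidefinite with eigenvalues $d_1,\ldots,d_n$. By unitary invariance, $\m H^*\m A\m H$ has the same law as
$$
\m W=\m H^*\m D\m H=\sum_{i=1}^nd_i\,\m h_i\m h_i^*.
$$
Let $\m h$ be a standard Gaussian vector independent of $\m H$, and put $Q=\m h^*(\m I_n+\m W)^{-1}\m h$. We first derive the formula of Gao, Smith and Clark from Lemma \ref{affine}.

\begin{theorem}[\cite{GSC}]\label{tail}
For all $d_1,\ldots,d_n\geq0$ and $r>0$,
$$
\PP(Q>r)=e^{-r}\sum_{\substack{j,l\geq0\\ j+l\leq n-1}}\frac{r^j}{j!}\,w_l(r).
$$
\end{theorem}

\begin{proof}
Fix $r$ and let $F(d_1,\ldots,d_n)=\PP(Q>r)\prod_i(1+rd_i)$. Condition on the vectors $\m h_m$ with $m\neq i$, and apply Lemma \ref{affine} with $\m g=\m h_i$ and $\m M=\m I_n+\sum_{m\neq i}d_m\m h_m\m h_m^*$. This shows that $F$ is affine in each $d_i$, so it is a linear combination of square-free monomials. As $F$ is symmetric, it is a linear combination of $e_0,\ldots,e_n$. In other words,
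$$
\PP(Q>r)=\sum_{l=0}^n\gamma_l\,w_l(r),
$$
where the $\gamma_l$ do not depend on $d_1,\ldots,d_n$.

To find $\gamma_l$, set $d_{l+1}=\cdots=d_n=0$ and let $d_1=\cdots=d_l\to\infty$. Then $w_l(r)\to1$ and the other weights tend to zero. The matrix $(\m I_n+\m W)^{-1}$ tends to the orthogonal projection onto $\{\m h_1,\ldots,\m h_l\}^\perp$, a subspace that is independent of $\m h$ and almost surely of dimension $n-l$. So $Q$ converges to a variable distributed as $\xi_1+\cdots+\xi_{n-l}$, which has no atom at $r$. By \eqref{gamma}, $\gamma_l=e^{-r}\sum_{j=0}^{n-l-1}r^j/j!$.
\end{proof}

\noindent The functions considered in \cite{TV} form the class $\mathcal A$ of continuous $f:\R^+\to\R$ with $\int_0^\infty e^{-\alpha t}|f(t)|^2\,dt<\infty$ for all $\alpha>0$. For positive definite $\m A$, we only need $f:(0,\infty)\to\R$ to be Borel measurable with
\begin{equation}\label{growth}
\int_0^\infty e^{-t/\beta}(1+t)^{n-1}|f(t)|\,dt<\infty,\qquad\beta=\max_id_i.
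\end{equation}
Every $f\in\mathcal A$ satisfies \eqref{growth}, by the Cauchy--Schwarz inequality with $\alpha=1/\beta$.

\begin{theorem}\label{main}
Let $\m A$ be positive definite with distinct eigenvalues $d_1,\ldots,d_n$. Let $f\in\mathcal A$, or more generally let $f$ be a Borel function satisfying \eqref{growth}. Then $\Tr f(\m H^*\m A\m H)$ is integrable and
\begin{equation}\label{trf}
\E\big[\Tr f(\m H^*\m A\m H)\big]=\frac1{\det\Delta(\m D)}\sum_{k=0}^{n-1}\det\m T_k.
\end{equation}
Here $\m T_k$ agrees with $\Delta(\m D)$ except in row $k+1$, whose $i$-th entry is
$$
\frac{f_k(d_i)}{(n-1-k)!},\qquad f_k(x)=\int_0^\infty e^{-t}(tx)^{n-1-k}f(tx)\,dt.
$$
\end{theorem}

\begin{proof}
We begin with $f(x)=(1+x)^{-1}$. Averaging over $\m h$ gives $\E[Q]=\E[\Tr(\m I_n+\m W)^{-1}]$. By Theorem \ref{tail}, with $j=n-1-k$, and Lemma \ref{vander},
$$
\E\big[\Tr(\m I_n+\m W)^{-1}\big]=\int_0^\infty\PP(Q>t)\,dt
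=\sum_{k=0}^{n-1}\int_0^\infty\frac{e^{-t}\,t^{n-1-k}}{(n-1-k)!}\,\frac{\det\m R_k(t)}{\det\Delta(\m D)}\,dt.
$$
Only row $k+1$ of $\m R_k(t)$ depends on $t$. Moving the weighted integral into that row produces $\m T_k$, which proves \eqref{trf} for this $f$.

Next, apply this case to $s\m A$ with $s>0$. The rows of both $\Delta(s\m D)$ and the corresponding $\m T_k$ carry the factors $s^{n-1},\ldots,s,1$. Cancelling them gives \eqref{trf} for $\m A$ and $f(x)=(1+sx)^{-1}$.

Finally, we view both sides of \eqref{trf} as integrals of $f$. The left side is $\int f\,d\mu$, where $\mu(B)$ is the expected number of eigenvalues of $\m W$ in $B$. This is a finite measure on $(0,\infty)$, since $\m W$ is almost surely invertible. On the right side, expand $\det\m T_k$ along row $k+1$ and write
$$
f_k(d_i)=\frac1{d_i}\int_0^\infty x^{n-1-k}e^{-x/d_i}f(x)\,dx.
$$
The right side becomes $\int_0^\infty f(x)\rho(x)\,dx$, where $\rho$ does not depend on $f$ and is a linear combination of the functions $x^je^{-x/d_i}$ with $0\leq j\leq n-1$.

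Consider the finite signed measure $\sigma=\mu-\rho\,dx$. Its Stieltjes transform $\int(x-z)^{-1}\,d\sigma(x)$ is analytic on $\C\setminus[0,\infty)$, and we have shown that it vanishes at $z=-1/s$ for every $s>0$. It therefore vanishes identically, and $\sigma=0$ by Stieltjes inversion. Thus $\mu=\rho\,dx$. Since $|\rho(x)|\leq C(1+x)^{n-1}e^{-x/\beta}$ for some constant $C$, every $f$ satisfying \eqref{growth} is $\mu$-integrable, and \eqref{trf} follows.
\end{proof}

\begin{obs}
The proof identifies the mean eigenvalue measure $\mu$ itself. For this reason it needs no approximation of $f$ by polynomials, and continuity of $f$ plays no role. The case $f(x)=\log(1+x)$ of Theorem \ref{main} is the capacity formula of \cite{TV}.
\end{obs}

\noindent For the MMSE we can stop before the determinants appear. Integrating Theorem \ref{tail} over $r$ gives an expression with nonnegative terms that also allows repeated and zero eigenvalues.

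\begin{cor}
If $\m A$ is positive semidefinite with eigenvalues $d_1,\ldots,d_n$, then
$$
\E\big[\Tr(\m I_n+\m H^*\m A\m H)^{-1}\big]
=\sum_{\substack{j,l\geq0\\ j+l\leq n-1}}\frac{e_l}{j!}\int_0^\infty\frac{e^{-t}\,t^{j+l}}{\det(\m I_n+t\m A)}\,dt.
$$
In dimension two this reads
$$
\E\big[\Tr(\m I_2+\m H^*\m A\m H)^{-1}\big]
=\int_0^\infty e^{-t}\,\frac{1+t(1+d_1+d_2)}{(1+td_1)(1+td_2)}\,dt.
$$
\end{cor}

\section{Conclusion}

\noindent We have proved the Tucci--Vega formula, for positive definite $\m A$ with distinct eigenvalues and all Borel $f$ satisfying \eqref{growth}, from the law of a single quadratic form. That law comes from a $2\times2$ computation and the tail of a sum of exponential variables. The Vandermonde determinants enter only through polynomial interpolation, and the Stieltjes transform carries the result from the MMSE to general $f$.

\end{document}
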